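# Beyond Two Levels: Best Responses in Multi-Level Strategic Classification Can Be Aperiodic and Are NP-Hard to Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

In the promotion-relegation model of Huang, Alkarmi and Liu (2026a), a farsighted agent with a scalar attribute moves along a ladder of classifiers by improving or gaming. Those authors solve the agent's problem explicitly for two levels and approximate it on a grid for more. We prove limits on both results. With three levels, every optimal plan can be aperiodic, and the long-run behavior passes through infinitely many regimes as one threshold varies. With many levels, it is NP-hard to decide whether the agent climbs to the top or never makes any effort, even when the discount factor, costs and reward rate are fixed. Hence, unless P = NP, the agent's value cannot be computed in time polynomial in the number of digits of accuracy. Such an algorithm does exist if either the leg-up effect or gaming is removed.

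## 1 Introduction

Anyone who designs a sequence of exams, certifications or credit tiers needs to predict how people will respond to it. Strategic classification makes this prediction by assuming that agents best respond (Hardt et al., 2016), possibly choosing between real improvement and gaming (Kleinberg and Raghavan, 2019). For a single threshold on a single feature, the best response is simple: cross the threshold by the cheapest means if the reward covers the cost.

Huang et al. (2026a) made this interaction sequential. Their agent is promoted or relegated along a ladder of thresholds. Its attribute depreciates, but receives a *leg-up* that grows with its level. They show that suitable ladders induce honest effort even though gaming is cheaper.

They give two general tools for predicting the agent's behavior. For two levels, their Theorems 3.1 and 3.2 describe the optimal strategy by a short list of cases, each leading to a steady state. For more levels, their algorithm ValueIterate approximates the value within $\varepsilon$ on a grid of size proportional to $1/\varepsilon$. It is a subroutine of their greedy design algorithm and of their experiments. Since the dynamics are deterministic and the attribute is scalar, one might expect the case analysis to extend, or the grid to give way to an efficient exact method. We show that neither happens.

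The closest other work is the companion paper of Huang et al. (2026b), which treats random outcomes without a leg-up and reduces a myopic agent's dynamics to a countable chain. The hardness results of Hardt et al. (2016) and Anagnostides et al. (2026) concern the designer's choice of classifier. Here the classifiers are given, and the hard problem belongs to one agent with one feature. Appendix A discusses further work and the techniques we borrow.

This paper makes three contributions.

1. For every discount factor, retention factor and positive leg-up, we construct three-level ladders on which the agent visits the top with any prescribed frequency from an interval, including irrational ones.
2. We prove that it is NP-hard to decide whether a given ladder brings every agent to the top level and the target attribute. The same holds for deciding whether a given agent ever improves, or ever games.
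3. We give a polynomial-time, high-precision algorithm for the case without leg-up and the case without gaming, and show that none exists in general unless P = NP.

Section 2 recalls the model. Section 3 treats three levels, Section 4 treats many levels, and Section 5 discusses the scope of the results. The proofs are in Appendices B–D.

## 2 Model and Preliminaries

**The model.** We use the model of Huang et al. (2026a), numbering the levels $0,\dots,N$. A *ladder* is a sequence $0=\mu_0<\mu_1<\dots<\mu_N$, and we put $\mu_{N+1}=\infty$. At time $t$ the agent has level $l_t$ and attribute $x_t\ge0$. It chooses improvement $a_t^+\ge0$ and gaming $a_t^-\ge0$, which give the attribute $y_t=x_t+a_t^+$ and the feature $z_t=y_t+a_t^-$. Then

$$
l_{t+1}=\begin{cases}l_t+1&\text{if } z_t\ge\mu_{l_t+1},\\ l_t-1&\text{if } z_t<\mu_{l_t},\\ l_t&\text{otherwise,}\end{cases}
\qquad x_{t+1}=\gamma y_t+\delta l_{t+1}.
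$$

Here $\gamma\in(0,1)$ is the retention factor and $\delta\ge0$ is the leg-up factor.

**The agent's problem.** A *plan* is a sequence of actions. With discount factor $\beta\in(0,1)$, reward rate $r>0$ and unit costs $c^\pm>0$, its utility is

$$
U=\sum_{t\ge0}\beta^t\,(r\,l_{t+1}-c^+a_t^+-c^-a_t^-).
$$

Let $V(l,x)$ be the optimal utility from state $(l,x)$. Our negative results apply to every optimal plan, so tie-breaking plays no role.

**The principal's problem.** The problem $\mathbf P(M,r)$ asks for a shortest ladder on which, from every initial state $(0,x_0)$, the agent never games, has $\liminf y_t\ge M$, and has $l_t\to N$. We call the last two requirements the *attainment constraints*.

**The incentivizable region.** Huang et al. show that the agent never improves if $c^-<(1-\beta\gamma)c^+$. All our constructions satisfy their standing assumption.

**Assumption 2.1.** $(1-\beta\gamma)c^+<c^-<c^+$.

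## 3 The Agent's Optimal Strategy in the Three-Level Case

**Theorem 3.1.** *Let $N=2$. Fix any $\beta,\gamma\in(0,1)$, $\delta>0$, $c^->0$ and $0<\alpha_0<\frac{1-\gamma}2$. There exist $r$, $\mu_1$ and $c^+$ satisfying Assumption 2.1 such that:*

1. *For each $\alpha\in[\alpha_0,\frac{1-\gamma}2]$ there is a $\mu_2>\mu_1$ under which every optimal plan, from every initial state, satisfies*
$$\#\{1\le u\le t: l_u=2\}=\alpha t+O(1)\qquad(t\to\infty).$$
2. *If $\alpha$ is rational, this holds for all $\mu_2$ in a nondegenerate interval.*

**Trajectories and steady state.** For irrational $\alpha$, no optimal level sequence is eventually periodic. By part 2, the long-run frequency, as a function of $\mu_2$, has infinitely many plateaus of distinct heights. It therefore cannot be described by finitely many intervals with an analytic formula on each. So the finite case analysis available for two levels has no counterpart for three.

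**Interpreting the optimal strategy.** An agent at the middle level can game a little to stay there. It can also game more, spend one step at the top, and be relegated back for free. The excursion brings a larger leg-up, which makes staying relatively cheaper for a while. As that gain depreciates, another excursion becomes worthwhile. This feedback can produce an irrational rhythm.

## 4 The Agent's Optimal Strategy in the Multi-Level Case

In this section all data are rational numbers written in binary.

### 4.1 Without Leg-up Effect or Without Gaming

**Theorem 4.1.** *Suppose that $\delta=0$, or that gaming is unavailable. Then the agent's value can be computed within $\varepsilon$, together with an $\varepsilon$-optimal plan, in time polynomial in the input length, $1/(1-\beta)$ and $\log(1/\varepsilon)$.*

In both cases only polynomially many attribute values matter. With leg-up and gaming together, the attribute can record the agent's entire level history.

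### 4.2 With Leg-up Effect

The NP-complete problem Exact Cover asks whether a given family of subsets of a finite set contains a partition of that set (Karp, 1972).

**Theorem 4.2.** *Fix rationals $\beta\in(0,1)$ and $c^\pm>0$ with*

$$
\frac{1-\beta^6}{1-\beta}<\frac{c^+}{c^-}<\frac1{1-\beta},\tag{1}
$$

*and let $r=6c^-$. There is a polynomial-time map from Exact Cover instances to a retention factor $\gamma$ and a ladder, with $\delta=4(1-\gamma)$ and $M=\mu_N$, that has the following properties. Assumption 2.1 holds, the numbers $N$, $M$ and $1/(1-\gamma)$ are polynomially bounded, and:*

1. *If an exact cover exists, every optimal plan from every state $(0,x_0)$ meets both attainment constraints. Every optimal plan from $(0,0)$ improves at time $0$ and games later, and $V(0,0)\ge2^{-\mathrm{poly}}$.*
2. *If none exists, the only optimal plan from $(0,0)$ never makes any effort. The agent stays at $(0,0)$, and $V(0,0)=0$.*

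The following is immediate.

**Corollary 4.3.** *It is NP-hard to decide whether a given ladder meets the attainment constraints, whether the agent starting at $(0,0)$ ever improves, and whether it ever games. Unless P = NP, its long-run attribute cannot be approximated within any factor in polynomial time, and Theorem 4.1 does not extend to the full model.*

**The parameter range.** The interval in (1) is nonempty for every $\beta$. For $\beta=0.9$, $c^+=5$, $c^-=1$ and $\gamma$ near $1$, the instances also satisfy the hypotheses of Theorem 4.2(2) of Huang et al. (2026a). So there are environments where an honest ladder is known for every target, yet evaluating a proposed ladder is NP-hard.

**How the ladder encodes the instance.** The first threshold is an entry fee. After paying it, the agent is carried upward by the leg-up, and its attribute grows at an almost constant rate. The attribute thus acts as a clock. At prescribed times the agent may buy a promotion one step early. Each purchase is priced to break even, and leaves a trace in the attribute that decays geometrically. The last threshold penalizes the distance between the sum of these traces and a target. The fee is worth paying exactly when that distance can be made tiny.

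The agent thus faces a subset-sum problem. The difficulty is that the ladder cannot choose the weights: they are powers $\gamma^t$ with polynomially bounded $t$. We overcome this by encoding the Exact Cover instance in $\gamma$ itself.

## 5 Discussion

**Exact and approximate best responses.** The two cases of Theorem 4.2 differ greatly in outcome but only exponentially little in utility. A tiny gap is to be expected, since ValueIterate resolves inverse-polynomial gaps on these instances. The theorem shows that its dependence on $1/\varepsilon$ cannot be made polylogarithmic. It also shows that the exact best response, through which $\mathbf P(M,r)$ is defined, is intractable.

**What is not covered.** Our hard ladders violate $\mathbf P(M,r)$ in both cases, through gaming in one and non-attainment in the other. We therefore do not prove hardness of checking all three constraints together, or of finding a shortest ladder. The reduction needs $\gamma$ to be part of the input. In Theorem 3.1, $c^+$ is chosen close to $c^-/(1-\beta\gamma)$, and the threshold giving an irrational frequency is not claimed to be rational.

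## Impact Statement

These are worst-case results. They show that a simulation can estimate an agent's utility accurately and still mispredict whether the agent takes part at all.

## A Related Works

**Long-term strategic classification.** Harris et al. (2021) study accumulating effort under linear scores, without promotion or relegation. Huang et al. (2026a) observe oscillating agents in simulations. We know of no earlier aperiodicity or hardness theorem for their model.

**Threshold policies and rotations.** Dance and Silander (2017) prove that threshold policies are optimal in a scalar observation problem and relate them to mechanical words. Claim C.1 is a result of the same type. Claim C.2 is essentially the known rotation-number formula for contracted rotations (Janson and Öberg, 2017; Laurent and Nogueira, 2018), and we include a proof for completeness. The new step in Theorem 3.1 is showing that three levels force these dynamics.

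**Subset sums and affine dynamics.** Bazille et al. (2016) use Subset Sum to prove hardness of bounded-time reachability for piecewise affine maps from dimension two. Boker et al. (2015) study exact targets for discounted sums. König et al. (2015) prove hardness of a subset-sum problem whose items are sums of powers of a fixed algebraic number. In Lemma D.2, each item is a single power of a base close to $1$. The sum-of-squares step in Lemma D.1 is a standard group-ring form of Ljunggren's (1960) trick. Sawin et al. (2018) develop that trick for general polynomials with a large gap.

## B Preliminary: Properties of Optimal Plans

Rescale utility so that $c^-=1$. Put $q=\beta\gamma$, $\kappa=(1-q)c^+$ and $E=2r/(1-\beta)^2$. A plan is *gaming-only* if it never improves. Let $V^\circ$ be the optimal utility over such plans.

**Lemma B.1.** *The following hold in the full problem, and also when either kind of effort is forbidden.*

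1. *Optimal plans exist, and the value is nondecreasing in $l$ and $x$.*
2. *No step of an optimal plan costs more than $E$.*
3. *An optimal plan makes no effort at a relegation step. At every other step, $z_t=\max\{x_t,\mu_{l_{t+1}}\}$.*

*Moreover, $V^\circ(l,\cdot)$ is $\frac1{1-\beta}$-Lipschitz.*

*Proof.* (1) The level moves one step toward $\max\{l:\mu_l\le z_t\}$. So the next state is a nondecreasing, upper semicontinuous function of the state and action. This gives monotonicity. It also makes $U$ upper semicontinuous on the plans of discounted cost at most $rN/(1-\beta)$, a compact set in the product topology.

(2) Making no effort from time $t$ onward loses at most $2(i+1)$ levels at step $t+i$, and $\sum_i2r(i+1)\beta^i=E$.

(3) Otherwise some effort can be reduced by a small $u>0$ without changing $l_{t+1}$. Reducing gaming saves $u$. Reducing improvement, and adding improvement $\gamma u$ at the next step, saves $\kappa u$.

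Finally, an agent starting at $x-u$ can reproduce the features of a gaming-only plan from $x$ by gaming an extra $\gamma^tu$ at each time $t$. ∎

Call step $t$ *tight* if it is not a relegation and $z_t=\mu_{l_{t+1}}$.

**Lemma B.2.** *Let $\mathcal R=\{l\ge k\}\times[\mu_k,\infty)$ be closed under all actions, and let $\Lambda<c^+$. Suppose that from each $(l,x)\in\mathcal R$ with $x>\mu_k$, some optimal gaming-only plan has $\sum_{t\text{ tight}}q^t\le\Lambda$. Then every optimal plan from $\mathcal R$ is gaming-only.*

*Proof.* Fix such a plan and a finite set $I$ of its non-tight steps. Start instead from $x-u$, and add gaming $\gamma^tu$ at every $t\notin I$. For small $u>0$ the levels are unchanged. So the derivative of $V^\circ(l,\cdot)$ at $x$, if it exists, is at most $\sum_{t\notin I}q^t$. Letting $I$ grow bounds it by $\Lambda$. Being Lipschitz and nondecreasing, $V^\circ(l,\cdot)$ is therefore $\Lambda$-Lipschitz on $[\mu_k,\infty)$.

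Every step of every plan from $\mathcal R$ now satisfies

$$
rl_{t+1}-c^+a_t^+-a_t^-+\beta V^\circ(l_{t+1},x_{t+1})\le V^\circ(l_t,y_t)-c^+a_t^+\le V^\circ(l_t,x_t)-(c^+-\Lambda)a_t^+.
$$

Summing with weights $\beta^t$ gives $U\le V^\circ(l_0,x_0)-(c^+-\Lambda)\sum_t\beta^ta_t^+$. ∎

## C The Three-Level Case

### C.1 An Auxiliary Problem

For $\lambda,p_0\in\mathbb R$, consider

$$
\max_{b_0,b_1,\ldots\in\{0,1\}}\ \sum_{t\ge0}\beta^tb_t(\lambda-p_t),\qquad p_{t+1}=\gamma(p_t+b_t).\tag{2}
$$

A sequence obeys the *$\theta$-rule* if $b_t=1$ whenever $p_t<\theta$ and $b_t=0$ whenever $p_t>\theta$.

**Claim C.1.** *There is a continuous function $\theta(\lambda)\in[\lambda-\frac q{1-q},\lambda]$ such that a sequence is optimal in (2) exactly when it obeys the $\theta(\lambda)$-rule.*

*Proof.* The $n$-step value $F_n(p)$ is a maximum of finitely many affine functions with slopes in $[-\frac1{1-q},0]$. Write $F_n'$ for its right derivative. We show by induction that $F_n'(p+1)-F_n'(p)\le1$ for all $p$. This is clear for $F_0=0$.

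Assume it for $n$. Convexity gives $F_n'(u+\gamma)-F_n'(u)\le1$. So the advantage of choosing $b_0=1$,

$$A_n(p)=\lambda-p+\beta F_n(\gamma p+\gamma)-\beta F_n(\gamma p),$$

has slope at most $-(1-q)$, and has a unique zero $\theta_n$. Hence $F_{n+1}'(p)$ equals $-1+qF_n'(\gamma p+\gamma)$ for $p<\theta_n$, and $qF_n'(\gamma p)$ for $p\ge\theta_n$. The difference $F_{n+1}'(p+1)-F_{n+1}'(p)$ is exactly $1$ if $p<\theta_n\le p+1$, and at most $q$ otherwise. This completes the induction.

The limit $A=\lim A_n$ is Lipschitz in $(p,\lambda)$ and decreases in $p$ at rate at least $1-q$. It lies between $\lambda-p-\frac q{1-q}$ and $\lambda-p$. Its zero is the required $\theta(\lambda)$. ∎

Define

$$\theta_\alpha=(1-\gamma)\sum_{i\ge1}\gamma^{i-1}\lfloor i\alpha\rfloor,\qquad \mathcal I=\big[\tfrac12\theta_{\alpha_0},\ \gamma(1-\tfrac\gamma2)\big].$$

For $\alpha_0\le\alpha\le\frac{1-\gamma}2$ we have $0<\theta_{\alpha_0}\le\theta_\alpha\le\alpha(1-\gamma)\sum_{i\ge2}i\gamma^{i-1}\le\gamma(1-\frac\gamma2)$, so $\theta_\alpha\in\mathcal I$.

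**Claim C.2.** *Let $\theta\in\mathcal I$ and $p_0>-\gamma/2$, and let $(b_t)$ obey the $\theta$-rule. Then $(b_t)$ has no two consecutive ones. If $\theta=\theta_\alpha$, then $n_t:=\sum_{u<t}b_u=\alpha t+O(1)$. For rational $\alpha$, the same holds for all $\theta$ slightly below $\theta_\alpha$.*

*Proof.* We always have $p_t>-\gamma/2$. So $b_t=1$ implies $p_{t+1}>\gamma(1-\frac\gamma2)\ge\theta$, and then $b_{t+1}=0$. Also $p_t+b_t\ge\theta$ for either value of $b_t$.

While $p_t>\theta+1$, it decays geometrically. Once $p_t\le\theta+1$, we have $p_t+b_t\le\theta+1$ at that time and all later times. Thus, with $\xi_t=n_t-p_t$, all large $t$ satisfy

$$
\theta\le n_{t+1}-\xi_t\le\theta+1,\qquad \xi_{t+1}=\gamma\xi_t+(1-\gamma)n_{t+1}.\tag{3}
$$

Solutions of (3) with integer $n_t$ preserve their order. Indeed, $\xi_t<\xi_t'$ gives $n_{t+1}<n_{t+1}'+1$, hence $n_{t+1}\le n_{t+1}'$ and $\xi_{t+1}<\xi_{t+1}'$.

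For an integer $k$, put $n_t'=\lfloor\alpha t\rfloor+k$ and $\xi_t'=(1-\gamma)\sum_{i\ge1}\gamma^{i-1}n_{t+1-i}'$. Since $n_{t+1}'-n_{t+1-i}'\in\{\lfloor i\alpha\rfloor,\lfloor i\alpha\rfloor+1\}$, this solves (3) with $\theta=\theta_\alpha$. If $\alpha$ has denominator $v$, the term $i=v$ always takes the smaller value. In that case it solves (3) for every $\theta\in[\theta_\alpha-(1-\gamma)\gamma^{v-1},\theta_\alpha]$. Comparing with a large positive and a large negative $k$ proves the claim. ∎

### C.2 Proof of Theorem 3.1

Let $d=\delta/(1-\gamma)$. Let $\lambda$ range over the bounded set where $\theta(\lambda)\in\mathcal I$. For a large $R>3d$, set

$$
\mu_1=R,\quad r=2R,\quad \hat r=r+\frac{\beta\delta}{1-q},\quad \mu_2=\hat r+(1+\beta)R-\beta(d+\delta+\delta\lambda).
$$

Then $\mu_2=(3+\beta)R+O(1)$, uniformly in $\lambda$.

**Restricting the moves.** Under a gaming-only plan, $x_{t+1}\le\gamma x_t+2\delta$. So the attribute enters $[0,3d]$ and stays there. On this interval, by Lemma B.1(3), each step's payoff is within $O(1)$ of $R$ times the following number:

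- $0$ for a move to level $0$;
- $1$ for a move to level $1$ from level $0$ or $1$;
- $2$ for a relegation from level $2$;
- $1-\beta$ for a move to level $2$.

The three-state problem with these payoffs has values $v_0=v_1=\frac1{1-\beta}$ and $v_2=v_1+1$. In it, ending a step at level $0$ and staying at level $2$ are each suboptimal by $1$. Fix $R$ so large that optimal gaming-only plans make neither move when $x_t\le3d$.

**Reduction to the auxiliary problem.** From a state $(1,x_0)$ with $x_0\le3d$, the remaining plans correspond to the sequences $b_t=\mathbf 1\{l_{t+1}=2\}$ with no two consecutive ones. Put $p_t=\gamma(x_t-d)/\delta$, so that $p_{t+1}=\gamma(p_t+b_t)$. Summing the attribute dynamics gives

$$U=\frac{x_0}{1-q}+\sum_t\beta^t(\hat r\,l_{t+1}-z_t).$$

If $b_t=1$, then $z_t=\mu_2$ and $z_{t+1}=x_{t+1}=d+\delta+\delta p_t$. Every other feature equals $R$. So, up to a term independent of the plan,

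$$
U=\sum_t\beta^tb_t\big[\hat r-\mu_2+R+\beta(R-d-\delta-\delta p_t)\big]=\beta\delta\sum_t\beta^tb_t(\lambda-p_t).
$$

Since $p_{t+1}\ge\gamma p_t$, the agent is eventually at level $1$ with $p_t>-\gamma/2$. From there the optimal sequences of (2) have no consecutive ones, by Claims C.1 and C.2. Hence every optimal gaming-only plan obeys the $\theta(\lambda)$-rule from then on.

**Excluding improvement.** If $x_0>\mu_2$, step $0$ is not tight. Otherwise the rule takes effect within a bounded number of steps, with $p_t\le2\gamma d/\delta$. As $\theta(\lambda)\ge\theta_{\alpha_0}/2>0$, a promotion and then a relegation follow within a bounded number of further steps.

So there is a $J\ge1$, independent of $\lambda$ and the initial state, such that every optimal gaming-only plan has a non-tight step $t\le J$. Put $\Lambda=\frac1{1-q}-q^J\ge1$ and choose $c^+\in(\Lambda,\frac1{1-q})$. Assumption 2.1 holds, and by Lemma B.2 every optimal plan is gaming-only.

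By Claim C.1, $\theta(\cdot)$ is continuous and takes every real value. Claim C.2 now gives both parts of the theorem. ∎

## D The Multi-Level Case

### D.1 Proof of Theorem 4.1

Take the least $T$ with $\beta^TrN/(1-\beta)\le\varepsilon$. It suffices to solve the $T$-step problem exactly and make no effort afterwards. Parts 1 and 3 of Lemma B.1 hold for this problem with the same proofs.

Suppose gaming is unavailable. Then each improvement leads to one of the states $(l,\gamma\mu_l+\delta l)$. Every visited state is reached from one of these, or from the initial state, by at most $T$ effortless steps. Each state has at most three relevant actions, so dynamic programming takes polynomial time.

Now suppose $\delta=0$. In the compact set of optimal plans, choose one minimizing $\sum_ty_t$. Let $t$ be an improvement step, and let $t'$ be the next one, or $T$ if there is none. Suppose that no $y_i$ with $t\le i<t'$ equals a threshold.

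Change each such $y_i$ by $\gamma^{i-t}u$, for small $u$ of either sign. Keep $z_i$ fixed at steps with gaming, keep $z_i=y_i$ at the others, and keep $y_{t'}$ fixed if $t'<T$. The levels do not change, so the utility is affine in $u$, and optimality makes it constant. Taking $u<0$ contradicts minimality.

Hence every $y_t$ has the form $\gamma^tx_0$ or $\gamma^i\mu_l$ with $|i|<T$. Dynamic programming over the time, the level and these values takes polynomial time. ∎

### D.2 Subset Sums of Powers of One Number

**Lemma D.1.** *Let $G\in\mathbb Z[X,X^{-1}]$ satisfy $G(X^{-1})=-G(X)$ and have largest exponent $h\ge1$. Let $p>20h$ be an integer and $P=1-(X^p-1)G$. Then the polynomial $X^hP$ is irreducible over $\mathbb Q$.*

*Proof.* For a polynomial $f$ with $f(0)\neq0$, write $f^*=X^{\deg f}f(X^{-1})$, and call $f$ *reciprocal* if $f^*=\pm f$. If the lemma fails, Gauss's lemma gives $X^hP=P_1P_2$ with $P_i\in\mathbb Z[X]$ of degrees $d_i\ge1$. Here $P_i(0)\ne0$ and $d_1+d_2=p+2h$.

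Neither factor is reciprocal. Otherwise $P$ would have roots $\zeta$ and $\zeta^{-1}$, so that $(\zeta^p-1)G(\zeta)=1=\zeta^{-p}(\zeta^p-1)G(\zeta)$. This forces $\zeta^p=1$, contradicting the first equality.

In $\mathbb Z[X]/(X^p-1)$ we have $P=1$, so $P_i$ is a unit. The element $u=P_i(X^{-1})/P_i(X)$ satisfies $u(X)u(X^{-1})=1$. The constant coefficient of this product is the sum of the squared coefficients of $u$, so $u$ is a signed monomial. Therefore

$$P_i^*\equiv\pm X^jP_i\pmod{X^p-1}$$

for some $0\le j<p$ depending on $i$.

Suppose $d_i<p$. Then $j\ne0$, as $P_i$ is not reciprocal. The reduction of $X^jP_i$ has degree $d_i$ and has nonzero terms at the exponents $j$ and $(j+d_i)\bmod p$. Hence $j\le d_i$ and $j+d_i\ge p$, which gives $d_i\ge p/2$. This applies to the factor of smaller degree. The other factor then has degree at most $p/2+2h<p$. So it applies to both, and $p/2\le d_i\le p/2+2h$.

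Write $P_i=f_i+X^{p-j}g_i$ with $\deg f_i<p-j$. Then $\pm P_i^*=g_i+X^jf_i$ and $\deg g_i<j$. Thus $\deg f_i=d_i-j\le2d_i-p\le4h$. Comparing the top $d_i-j+1$ coefficients shows that $f_i$ is reciprocal.

Since $p-j\ge p/2-2h>8h$, reducing $P_1P_2=X^hP$ modulo $X^{8h+1}$ gives $f_1f_2=X^h(1+G)$. So this polynomial is reciprocal. But its reversal is $X^h(1-G)\ne\pm X^h(1+G)$, a contradiction. ∎

**Lemma D.2.** *Fix an integer $H\ge1$ and $\varepsilon_0>0$. From an Exact Cover instance one can compute in polynomial time an integer $D\ge1$, a set $\mathcal A\subseteq\{1,\dots,D\}$, and rationals $\gamma,\eta\in(0,1)$ and $B$, with the following properties. The numbers $D$ and $1/(1-\gamma)$ are polynomially bounded, $D(1-\gamma)\le\varepsilon_0$, and $|B|\le2D$. The quantity*

$$\Delta(s)=\Big|\sum_{j\in\mathcal A}s_j\gamma^{-Hj}-B\Big|,\qquad s\in\{0,1\}^{\mathcal A},$$

*has minimum at most $\eta/2$ if an exact cover exists, and at least $2\eta$ otherwise.*

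*Proof.* Let the sets be $S_1,\dots,S_n\subseteq\{1,\dots,m\}$. We may assume that every element lies in some set. By replicating elements, we may also assume that $m$ exceeds any given constant.

Put $e_v=v+2nv^2$ and $W=e_n$. For $u\ne v$, the difference $e_u-e_v$ determines $u-v$ by reduction modulo $2n$, and then determines $u+v$. So these differences are distinct. Consequently $e_u+e_v$ determines $\{u,v\}$.

**The polynomial.** Define

$$
R_i(X)=\sum_{v:\,i\in S_v}X^{-e_v},\qquad G=\sum_{i=1}^m\big(X^{4Wi}R_i(X)-X^{-4Wi}R_i(X^{-1})\big).
$$

The largest exponent $h$ of $G$ is below $4Wm$. Apply Lemma D.1 with $p=100Wm$, and put $D=p+2h+W\le2p$.

If $Q$ has exponents in $[1,W]$, then

$$
PQ=Q+(1-X^p)\sum_{i=1}^m\big(X^{4Wi}R_i(X)Q-X^{-4Wi}R_i(X^{-1})Q\big).\tag{4}
$$

This is a sum of $4m+1$ signed terms. Their exponents lie in disjoint *windows* $4Wk+(-W,2W]$, with a different integer $k$ for each term. Give each window the sign of its term.

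Let $\mathcal F$ be the set of Laurent polynomials with exponents in $[1-h,\,p+h+W]$ such that:

- in the window $k=0$, the coefficients at $e_1,\dots,e_n$ lie in $\{0,1\}$ and the others vanish;
- the coefficient of $X^{4Wi}$ is $1$ for $i=1,\dots,m$;
- every remaining coefficient inside a window is $0$ or the sign of that window;
- coefficients outside the windows vanish.

*Some member of $\mathcal F$ is divisible by $P$ exactly when an exact cover exists.* Given an exact cover $C$, take $Q=\sum_{v\in C}X^{e_v}$. The constant coefficient of $R_i(X)Q$ is $1$. Its other coefficients lie in $\{0,1\}$, because the differences are distinct. A coefficient of $R_i(X^{-1})Q$ could exceed $1$ only if two members of $C$ contained $i$. Hence $PQ\in\mathcal F$.

Conversely, let $PQ\in\mathcal F$ with $Q\in\mathbb Q[X,X^{-1}]$. Comparing extreme exponents shows that $Q$ has exponents in $[1,W]$, so (4) applies. The window $k=0$ gives $Q=\sum_{v\in C}X^{e_v}$ for some $C$. The coefficients of $X^{4Wi}$ then say that $C$ is an exact cover.

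Each coefficient in the definition of $\mathcal F$ is either fixed or ranges independently over two consecutive integers. So $X^h\mathcal F$ consists of the polynomials

$$F_s(X)=\sum_{j\in\mathcal A}s_jX^j-B_0(X),\qquad s\in\{0,1\}^{\mathcal A},$$

for an explicit set $\mathcal A$ and polynomial $B_0$. Both $B_0$ and $F_s$ have exponents in $[1,D]$ and coefficients in $\{0,\pm1\}$.

**A root near one.** Write $G=\sum_{j\in\mathcal J}(X^j-X^{-j})$ with $\mathcal J\subseteq[1,h]$. Then $\sum_{j\in\mathcal J}j\ge\sum_i(4Wi-W)\ge2Wm^2$. The equation $P(\exp\tau)=0$ reads

$$(\exp(p\tau)-1)\sum_{j\in\mathcal J}2\sinh(j\tau)=1.$$

The left side increases from $0$ to $\infty$ on $\tau\ge0$, so there is a unique positive root. It satisfies $4pWm^2\tau^2\le1$, that is, $p\tau\le5/\sqrt m\le1$. The left side is then at most $8ph^2\tau^2$, so $\tau\ge D^{-2}$. Put $\omega=\exp\tau$.

By Lemma D.1, the minimal polynomial of $\omega$ is the monic polynomial $-X^hP$. Its coefficients lie in $\{0,\pm1\}$, so its roots have modulus below $2$. If $P\nmid F_s$, the norm of $F_s(\omega)$ is a nonzero integer. The norm has at most $D-1$ other factors, each of modulus below $2^{D+1}$. Hence $|F_s(\omega)|\ge2^{-D^2}=:4\eta$. If $P\mid F_s$, then $F_s(\omega)=0$.

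**Rounding.** By bisection on the sign of $P(\gamma^{-H})$, compute a rational $\gamma$ within $2^{-3D^2}$ of $\exp(-\tau/H)$. On $[1,2]$ we have $|F_s'|\le D^22^D$. So, for $m$ large, $|F_s(\gamma^{-H})-F_s(\omega)|\le\eta/2$ for all $s$. The bounds on $\tau$ also give $D(1-\gamma)\le\varepsilon_0$, $\gamma^{-HD}\le2$ and $1/(1-\gamma)=O(D^2)$. Take $B=B_0(\gamma^{-H})$. ∎

### D.3 Proof of Theorem 4.2

Here $c^-=1$, $r=6$ and $\delta=4(1-\gamma)$. By (1), we can fix an integer $H\ge E+20$ with

$$\Lambda:=\frac{1-\beta^6+\beta^{H/2}}{1-\beta}<c^+.$$

Apply Lemma D.2 with this $H$ and a sufficiently small constant $\varepsilon_0$. Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon_0$, uniformly over instances. In particular $\delta D=o(1)$. By (1), we have $\kappa<1<c^+$ for small $\varepsilon_0$, which is Assumption 2.1.

#### D.3.1 Constructing the ladder

**The entry levels.** Put

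$$\Theta=\frac{r}{(1-\beta)^2c^+}>6,\qquad k_0=\lceil\Theta\rceil,\qquad K=k_0+\lceil(1-\gamma)^{-2}\rceil,\qquad N=K+2|\mathcal A|+1.$$

For an entry fee $\phi\in[\Theta-1,\Theta+1]$, to be chosen later, set

$$
\mu_l=\phi+\delta l^2\quad(1\le l\le k_0),\qquad \mu_{l+1}=\gamma\mu_l+\delta l\quad(k_0\le l<K).\tag{5}
$$

Thus $\gamma\mu_l+\delta l\le\mu_{l+1}$ for all $l<K$.

Let $\sigma_l=\delta l-(1-\gamma)\mu_l$. Then $\sigma_{k_0}=(1-\gamma)(4k_0-\mu_{k_0})\in(0,4)$. For $k_0\le l<K$ we have $\mu_{l+1}-\mu_l=\sigma_l$ and $4-\sigma_{l+1}=\gamma(4-\sigma_l)$. So these thresholds increase strictly, and $\sigma_K=4-o(1)$. Since $\delta D=o(1)$,

$$
\gamma y+\delta l=y+4+o(1)\qquad\text{for }K\le l\le N,\quad \mu_K\le y\le\mu_K+10H(D+1).\tag{6}
$$

**Canonical plans.** Let $T_j=K+Hj$ and $T=K+H(D+1)$. For $s\in\{0,1\}^{\mathcal A}$, the *canonical plan* $s$ is as follows.

- At each $t<K$ it is promoted honestly, with $y_t=z_t=\mu_{t+1}$.
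- For each $j\in\mathcal A$ it is promoted at time $T_j-1$. It is promoted again at $T_j$ if $s_j=1$, and at $T_j+1$ if $s_j=0$.
- It is promoted at time $T-1$, and keeps its level at all other times.
- From time $K$ onward it never improves, and games as little as possible.

Its attributes $x_t(s)$ do not depend on the thresholds above level $K$. With $\bar x_t=x_t(0)$,

$$
x_t(s)=\bar x_t+\delta\sum_{j\in\mathcal A:\,T_j<t}s_j\gamma^{t-T_j-1}=\bar x_t+o(1).\tag{7}
$$

**The remaining thresholds.** Let $\chi_t=1$ at the times $T_j-1,T_j,T_j+1$ for $j\in\mathcal A$, and at $T-1$. Let $\chi_T=\frac12$, and let $\chi_t=0$ at all other times. Put

$$\pi_j=\delta\sum_{t>T_j}\chi_t\beta^{t-T_j}\gamma^{t-T_j-1}=o(1).$$

For each $j\in\mathcal A$, in increasing order, append a *block* of two thresholds, $\bar x_{T_j}+1$ and $\bar x_{T_j}+7+\pi_j$. Finally append

$$\mu_N=\bar x_T+\delta\gamma^{T-K-1}B=\bar x_T+o(1).$$

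By (6), the threshold $\mu_K$, the successive blocks, and $\mu_N$ are separated by gaps of at least $3H$.

**Utilities.** By (6) and (7), every canonical plan is feasible. Up to $o(1)$, it games $5$ at time $T_j-1$, $1+6s_j$ at $T_j$, $3$ at $T_j+1$, and $4$ at $T-1$. At time $T$ it games exactly

$$(\mu_N-x_T)_+=\tfrac12(\mu_N-x_T)+\tfrac12|\mu_N-x_T|.$$

It games at no other time.

Set aside the absolute-value term. Changing $s_j$ from $0$ to $1$ adds reward $6\beta^{T_j}$ and immediate cost $(6+\pi_j)\beta^{T_j}$. By (7), it lowers later costs by exactly $\pi_j\beta^{T_j}$. These changes cancel. Therefore

$$
U(s)=U_0(\phi)-\nu\,\Delta(s),\qquad \nu=\tfrac12\beta^T\delta\gamma^{T-K-1},
$$

where $U_0$ is an affine function of $\phi$ that does not depend on $s$.

The discounted rewards total $r/(1-\beta)^2-o(1)$. Step $0$ costs $c^+\phi+o(1)$. Steps $1,\dots,K-1$ cost $O(\delta)$ in total, and later steps have discounted cost $O(\beta^K)$. So $U_0(\phi)=c^+(\Theta-\phi)+o(1)$ on $[\Theta-1,\Theta+1]$.

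Choose $\phi$ to solve $U_0(\phi)=\nu\eta$. Then $\phi=\Theta+o(1)$, and

$$
\max_sU(s)\ge\nu\eta/2\ \text{ if an exact cover exists},\qquad \max_sU(s)\le-\nu\eta\ \text{ otherwise}.\tag{8}
$$

Since $T$ is polynomially bounded, all these numbers are rationals of polynomial length, computable in polynomial time. Also $N$ and $\mu_N$ are $O(T)$, and $\nu\eta\ge2^{-\mathrm{poly}}$.

#### D.3.2 Deriving the agent's optimal actions

Let $\mathcal R=\{l\ge K\}\times[\mu_K,\infty)$. In $\mathcal R$ the level cannot fall below $K$. By (6), the attribute rises by at least $3.9$ per step until it exceeds $\mu_N$, and then stays above $\mu_N$. So $\mathcal R$ is closed under all actions, and *every plan that enters $\mathcal R$ meets both attainment constraints*.

**Claim D.3.** *Every optimal plan from $(K,\bar x_K)$ is the tail of a canonical plan.*

*Proof.* We first study gaming-only plans near one block. Let its thresholds be $\mu_{k+1}=\underline\mu$ and $\mu_{k+2}=\overline\mu=\underline\mu+6+o(1)$. Call the levels $k,k+1,k+2$ the *local levels* $0,1,2$. Define the *gap* $g=\underline\mu-x$, and put

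$$v_i(g)=V^\circ(k+i,\underline\mu-g)-\frac{6k}{1-\beta},\qquad v_i'=v_i(g-4).$$

Restrict attention to $-10\le g\le2H$. By the spacing of the thresholds and Lemma B.1(2), an optimal move from a local level ends at a local level. For $g>0$, equation (6) and the Lipschitz property of $V^\circ$ give the following values, up to $o(1)$.

| Move | From local level | Value |
|---|---|---|
| to $0$, with no effort | $0$ or $1$ | $\beta v_0'$ |
| to $1$, by gaming | $0$ or $1$ | $6-g+\beta v_1'$ |
| to $1$, with no effort | $2$ | $6+\beta v_1'$ |
| to $2$, by gaming | $1$ or $2$ | $6-g+\beta v_2'$ |

We have $v_0\le v_1\le v_2$. The next four bounds hold up to $o(1)$.

- (a) $v_2-v_1\le\max\{g,0\}$. An agent at local level $1$ can copy the optimal move from local level $2$, raising its feature to $\underline\mu$ if necessary.
- (b) For $g>0$, $v_2-v_0\le g$. Compare both moves from local level $2$ with $v_0\ge6-g+\beta v_1'$, using (a) at $g-4$.
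- (c) For $g>4$, $v_1-v_0\le2$. By (b) at $g-4$, each gaming move is worth at most $6-g+(g-4)+\beta v_0'$, and $v_0\ge\beta v_0'$.
- (d) For $g>8$, $v_2-v_0\le8$. Gaming moves are bounded as in (c). Relegation to local level $1$ is worth at most $8+\beta v_0'$, by (c) at $g-4$.

*Excluding improvement.* If $g\ge15$, then (d) at $g-4$ shows that any gaming move is worth at most $\beta v_0'-1+o(1)$. Making no effort is strictly better. A tight step at a threshold of this block starts from a local level, with $g\le E$. In an optimal gaming-only plan, it therefore has $x_t\in(\underline\mu-15,\overline\mu]$. This interval has length $21+o(1)$, so it contains at most six successive attributes.

Near the last threshold, levels $N-1$ and $N$ have identical transitions, and hence identical values. If $\mu_N-x\in(0,2H]$, gaming is better than no effort by $6-(\mu_N-x)+o(1)$. So tight steps at $\mu_N$ have $x_t\in(\mu_N-7,\mu_N]$.

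For an initial attribute above $\mu_K$, the tight steps thus come in groups of at most six. By (6) and the spacing, different groups are at least $H/2$ steps apart. Hence $\sum_{t\text{ tight}}q^t\le\Lambda$. By Lemma B.2, every optimal plan from $\mathcal R$ is gaming-only.

*Following the plan.* Suppose an optimal plan has agreed with a canonical plan so far and is at local level $0$ of block $j$. Its gaps are given by (6) and (7).

- Up to time $T_j-2$, the gap is at least $9-o(1)$. If $g>E$, there is no effort, by Lemma B.1. Otherwise (c) bounds the value of gaming by $8-g+\beta v_0'+o(1)$, so again there is no effort.
- At $T_j-1$, the gap is $5+o(1)$. Promotion beats no effort by at least $1-o(1)$.
- At $T_j$, the gap is $1+o(1)$. Staying beats relegation by at least $5-o(1)$. The agent stays or is promoted, and this defines $s_j$.
- At $T_j+1$, the gap is $-3+o(1)$. Up to $o(1)$, ending at local level $2$ is worth $9+\beta v_2'$, and ending at local level $1$ is worth $6+\beta v_1'$. The agent chooses local level $2$.

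From time $T_j+2$ onward the attribute exceeds $\overline\mu$, and the argument repeats at the next block. After the last block, $\mu_N-x_t$ is at least $8-o(1)$ up to time $T-2$. It equals $4+o(1)$ at $T-1$ and $o(1)$ at $T$. So the agent is promoted at $T-1$ and then stays at level $N$. ∎

**Claim D.4.** *An optimal plan from $(0,x_0)$ that is promoted at time $0$ is in $\mathcal R$ at time $K$. If $x_0=0$, it agrees with the canonical plans before time $K$.*

*Proof.* Let $x^*=\gamma^{-k_0}\mu_{k_0}=\Theta+o(1)$. If $y_0\ge x^*$, then (5) gives $y_t\ge\mu_{t+1}$ for all $t<K$, whatever the later actions. This settles the case $x_0\ge x^*$. For $x_0<x^*$, improving to $x^*$ and then making no effort shows that $V(0,x_0)\ge c^+x_0-o(1)$.

Put $\rho=(r+\beta c^+\delta)/(1-\beta)$. Substituting $a_t^+=y_t-x_t$ and the attribute dynamics into $U$ gives

$$
U=c^+x_0+\sum_{t\ge0}\beta^t\big[\rho\,(l_{t+1}-l_t)-\kappa y_t-a_t^-\big].
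$$

If a step ends at a positive level and is not a relegation, then $\kappa y_t+a_t^-\ge\kappa z_t\ge\kappa\mu_1=\rho+o(1)$. So every bracket is at most $o(1)$. A step from a positive level that is not a promotion has bracket at most $-\rho+o(1)$.

By (1), we can fix a constant $k_1$ with $\sum_{i<k_1-k_0}\beta^i>c^+$. For small $\varepsilon_0$, we have $k_1<K$, and the lower bound on $V(0,x_0)$ forces the first $k_1$ steps to be promotions.

Suppose the plan games at some $t<k_0$. Let $t'$ be the first later time without gaming, or $k_1$ if there is none before $k_1$. Add a small improvement $u$ at time $t$, and reduce gaming by $\gamma^iu$ at each time $t+i<t'$.

- If $t'=k_1$, this saves $u(\sum_{i<k_1-t}q^i-c^+)>0$ and raises the attribute at time $k_1$.
- If $t'<k_1$, then $y_{t'-1}<\mu_{t'}$ by Lemma B.1(3). So $x_{t'}<\gamma\mu_{t'}+\delta t'\le\mu_{t'+1}$, and the plan improves at $t'$. Reducing that improvement by $\gamma^{t'-t}u$ restores the original trajectory. The total saving is $u(1-\kappa)\sum_{i<t'-t}q^i>0$.

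Both cases contradict optimality. Thus $y_t=\max\{x_t,\mu_{t+1}\}$ for $t<k_0$. By (5), the remaining promotions up to level $K$ need no effort, and by Lemma B.1(3) none is made. So the state at time $K$ lies in $\mathcal R$. If $x_0=0$, induction gives $y_t=\mu_{t+1}$ for all $t<K$. ∎

#### D.3.3 Completing the reduction

By Lemma B.1(3), an optimal plan from $(0,0)$ makes no effort and remains at $(0,0)$ until its first promotion. By Claims D.3 and D.4, it is canonical from that time onward.

Suppose no exact cover exists. By (8), every canonical plan has negative utility, while making no effort has utility zero. So an optimal plan from $(0,0)$ is never promoted. This proves part 2.

Suppose an exact cover exists. Then $V(0,x_0)\ge V(0,0)\ge\nu\eta/2>0$ for every $x_0$. So every optimal plan from $(0,x_0)$ is eventually promoted. By Claim D.4 it enters $\mathcal R$, and therefore meets both attainment constraints. From $(0,0)$, delaying the first promotion would only discount a positive value. Every optimal plan from $(0,0)$ is therefore canonical, so it improves at time $0$ and games later. This proves part 1. ∎
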